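\documentclass[onecolumn]{article}
\usepackage{amsmath,amsfonts,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{objection}{Objection}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newenvironment{response}[1][Response]{\noindent\textbf{#1.} }{\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\EX}{EX}
\begin{document}

\title{The Learnability of Quantum States, by Amplifying and Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aaronson showed that every hypothesis which agrees with an unknown $n$-qubit
state on $O(n)$ random measurements also agrees with it on most other
measurements from the same distribution. We give a one-page proof of this
theorem, at full strength, from the inequalities of Markov and Chebyshev and a
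count of words in which no letter occurs exactly once. The method also yields
sharper forms of Aaronson's two variations on the theorem.
\end{abstract}

\section{Introduction}

Imagine an experimenter who estimates the acceptance probabilities of a few
randomly chosen measurements on an $n$-qubit state $\rho$, and then writes down
some state $\sigma$ that fits her data. She has about $4^n$ parameters to play
with, so one might expect her to overfit. Aaronson's theorem on
\emph{pretty-good tomography} \cite{aar} says that she will not: after $O(n)$
measurements, every $\sigma$ that fits the data predicts most future
measurements well.

The difficulty lies in the word ``every.'' One has to control a continuum of
hypotheses at once, and whether a hypothesis errs on a measurement is a
nonlinear function of the hypothesis. Earlier proofs deal with this in two
stages. They bound a complexity measure of the set of quantum states, and then
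invoke a general theorem that turns such bounds into learning guarantees.

Our proof has neither stage. Whether $\sigma$ errs on a measurement can be
\emph{tested}, by applying that measurement to $k$ copies of $\sigma$, where $k$
does not depend on $n$. The acceptance probability of the test is a linear
function of $\sigma^{\otimes k}$. So all hypotheses are controlled as soon as a
single matrix, the average test over the training set, is close to its
expectation. This matrix has dimension $2^{nk}$, and a counting argument shows
that a number of samples logarithmic in the dimension is enough.

Below we state the theorem, take up some objections, and compare the proof with
earlier ones. The complete proof consists of Section \ref{SC} and the two short
arguments of Appendix \ref{LEMMAS}. It uses no result from the bibliography.

\subsection{Statement of Result}

A \emph{state} on $n\geq1$ qubits is a positive semidefinite $2^n\times2^n$
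matrix of trace $1$. A \emph{measurement} is a Hermitian matrix $E$ with
$0\preceq E\preceq I$; it accepts the state $\sigma$ with probability
$\Tr(E\sigma)$. We write $\|\cdot\|$ for the operator norm, $\EX$ for
expectation, and $\log$ for the logarithm to base $2$.

Throughout, fix an $n$-qubit state $\rho$, a distribution $\mathcal{D}$ over
measurements, and parameters $\varepsilon,\gamma,\delta\in(0,1)$ and
$\eta\geq0$. (If one of $\varepsilon,\gamma,\delta$ is $1$ or more, there is
nothing to prove.) Put
\[
\err_\sigma(E):=\left|\Tr(E\sigma)-\Tr(E\rho)\right|.
\]
A \emph{training set} consists of $m$ independent draws $E_1,\ldots,E_m$ from
$\mathcal{D}$. It is \emph{good} if, for every $n$-qubit state $\sigma$,
\[
\max_{i}\,\err_\sigma(E_i)\leq\eta
\quad\Longrightarrow\quad
\Pr_{E\sim\mathcal{D}}\left[\err_\sigma(E)>\gamma\right]\leq\varepsilon.
\]

\begin{theorem}[Aaronson {\cite[Theorem 1.1]{aar}}]\label{main}
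There is an absolute constant $K$ such that, whenever
$\gamma\varepsilon\geq7\eta$ and
\[
m\geq\frac{K}{\gamma^2\varepsilon^2}\left(\frac{n}{\gamma^2\varepsilon^2}
\log^2\frac{1}{\gamma\varepsilon}+\log\frac1\delta\right),
\]
the training set is good with probability at least $1-\delta$.\footnote{As is
customary, $\log\frac{1}{\gamma\varepsilon}$ is to be read as at least $1$. Some
such convention is needed for the statement to be true. Take
$\rho=|0^n\rangle\langle0^n|$, let $\mathcal{D}$ read a uniformly random qubit in
the standard basis, and set $\gamma=\varepsilon=1-b$ with $b$ small and
$\delta=\frac12$. No training set with $m<bn$ is good, since the hypothesis can
put a $1$ in every unread position. Yet the literal bound would be
$O(b^2n+1)$.}
\end{theorem}

We will show that it is already enough to have
\begin{equation}\label{bound}
m\geq\frac{24}{\varepsilon^2}\left(\frac{8n}{\gamma^2\varepsilon}
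+\log\frac1\delta\right).
\end{equation}
This gives Theorem \ref{main} with $K=192$.

\subsection{Objections and Variations}

\begin{objection}
To test whether $\sigma$ errs on $E$, one must know $\Tr(E\rho)$, which is the
very thing being learned.
\end{objection}

\begin{response}
Nobody performs the test; it appears only in the analysis. It may depend on
$\rho$, because $\rho$ is fixed before the training set is drawn. What matters
is that it does not depend on $\sigma$.
\end{response}

\begin{objection}
Doesn't Rademacher complexity already give a short proof?
\end{objection}

\begin{response}
That is the simplest earlier route we know. It starts from the bound of Cheng,
Hsieh, and Yeh \cite{chy} and follows the standard recipe \cite{bm}. Written out,
it has four ingredients: McDiarmid's inequality, to concentrate a supremum over
hypotheses; symmetrization with a second sample; the Ledoux--Talagrand
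contraction principle, to remove the nonlinear loss; and a bound on matrix
Rademacher series, obtained from Lieb's concavity theorem \cite{tropp} or from a
noncommutative Khintchine argument \cite{tropp2}.

Here the first three are replaced by one application of Chebyshev's inequality
to coin tosses. The fourth is replaced by Lemma \ref{sample}, whose proof needs
no trace inequality beyond $|\Tr A|\leq d\|A\|$ for $d\times d$ matrices. The
Rademacher route does give a better coefficient of $n$ than (\ref{bound}), namely
$O(1/\gamma^2\varepsilon^2)$. But the next theorem improves on both.
\end{response}

\begin{objection}
Aaronson has a second bound, nearly linear in $1/\varepsilon$. Such crude tools
will surely miss it.
\end{objection}

\begin{response}
The same argument reaches it, if we keep track of variances.

\begin{theorem}\label{sharp}
There is an absolute constant $K$ such that, whenever $\gamma>\eta$ and
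\[
m\geq\frac{K}{\varepsilon}\left(\frac{n}{(\gamma-\eta)^2}\log\frac2\varepsilon
+\log\frac1\delta\right),
\]
the training set is good with probability at least $1-\delta$.
\end{theorem}

In \cite[Theorem 1.2]{aar}, the factor $\log\frac2\varepsilon$ is instead
$\log^2\frac{n}{(\gamma-\eta)\varepsilon}$. So one can have linear dependence on
$n$ and nearly linear dependence on $1/\varepsilon$ at the same time.
\end{response}

\begin{objection}
What about the model in which the learner sees just one outcome of each
measurement?
\end{objection}

\begin{response}
That case is easier still, since squared loss is \emph{exactly} linear in
$\sigma\otimes\sigma$.

\begin{theorem}\label{once}
Let $b_1,\ldots,b_m\in\{0,1\}$ be the outcomes of $E_1,\ldots,E_m$ on separate
copies of $\rho$, and let $\sigma$ be any state minimizing
$\sum_i(\Tr(E_i\sigma)-b_i)^2$. If
\[
m\geq\frac{24}{\gamma^4\varepsilon^2}\left(3n+\log\frac1\delta\right),
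\]
then with probability at least $1-\delta$ we have
$\Pr_{E\sim\mathcal{D}}[\err_\sigma(E)>\gamma]\leq\varepsilon$.
\end{theorem}

This implies \cite[Theorem 1.3]{aar}. The Rademacher route gives a bound of the
same order.
\end{response}

\subsection{Related Work}

Our ingredients come from three areas, and each ingredient is old. What we have
not seen before is their combination into a direct proof of Theorem
\ref{main}.\bigskip

\textbf{Learning Quantum States}

Aaronson \cite{aar} bounded the fat-shattering dimension of quantum states by
means of the lower bound for quantum random access codes \cite{antv}, and then
applied theorems of Bartlett and Long \cite{bl} and Anthony and Bartlett
\cite{ab}. Cheng et al.\ \cite{chy} replaced the coding bound by matrix
concentration, and also bounded the Rademacher complexity. The use of an operator
norm to control all states at once is already present in their work. Aaronson et
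al.\ \cite{achkn} proved online versions of the theorem, and Caro et al.\
\cite{caro} a version in expectation. These last results concern particular
learners, whereas Theorem \ref{main} concerns all consistent hypotheses.

Repeating a measurement on several copies and thresholding the frequency is a
standard device. It is used in \cite[Theorem 2.6]{aar} to amplify a random access
code, and in the postselection algorithm of \cite{achkn}.\bigskip

\textbf{Computational Learning Theory}

The closest relative of our proof is the margin bound for voting classifiers of
Schapire, Freund, Bartlett, and Lee \cite{sfbl}. They replace a mixture of
classifiers by $k$ samples from it, and take a union bound over all $k$-tuples.
If our measurements are all diagonal, our argument is essentially theirs. In
general there is no common eigenbasis from which to sample, and a trace takes the
place of their union bound. Theorem \ref{sharp} corresponds in the same way to
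the faster classical rates, for which see Breiman \cite{breiman} and Larsen and
Schalburg \cite{ls}.\bigskip

\textbf{Random Matrices}

Lemmas \ref{sample} and \ref{variance} are weak forms of the matrix Hoeffding and
Bernstein inequalities, a subject begun by Ahlswede and Winter \cite{aw}; see
Tropp \cite{tropp}. We prove them by Wigner's trace method, as used for norm
bounds by F\"uredi and Koml\'os \cite{fk}. The word-by-word estimate in Lemma
\ref{variance} is in the spirit of Buchholz \cite{buchholz}, and the rescaling in
the proof of Theorem \ref{sharp} is a familiar variant of one in \cite{aw}.

\subsection{Implications}

The applications in \cite{aar} to one-way communication and to quantum advice use
the learning theorems as black boxes. They therefore no longer depend on
fat-shattering dimension or on entropy bounds for random access codes. The proof
also gives a plain reason why the sample size is linear in $n$: a wrong
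prediction can be detected using $O(n)$ qubits, and the sample size is governed by
the number of qubits on which the detector acts.

\section{The Measurement Complexity of Quantum Learning}\label{SC}

We state two lemmas and combine them to obtain Theorem \ref{main}. The lemmas are
proved in Appendix \ref{LEMMAS}.

\subsection{Learning an Average Matrix}

The first lemma says that the mean of a bounded random $d\times d$ matrix can be
estimated, in operator norm, from $O(\log d)$ samples.

\begin{lemma}\label{sample}
Let $X_1,\ldots,X_m$ be independent random Hermitian $d\times d$ matrices with
$\EX[X_i]=0$ and $\|X_i\|\leq1$. Then for every $t>0$ and every integer
$1\leq p\leq m$,
\[
\Pr\left[\left\|\frac1m\sum_{i=1}^mX_i\right\|>t\right]
\leq d\left(\frac{ep}{t^2m}\right)^p.
\]
\end{lemma}

\subsection{Learning Quantum States}\label{LQS}

Suppose $\gamma>\eta$, and let $k$ be a positive integer. For each measurement
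$E$, define a measurement $E^*$ on $k$ registers of $n$ qubits as follows:
\begin{quote}
Apply $E$ to each register, and let $f$ be the fraction of registers that are
accepted. Accept if and only if $|f-\Tr(E\rho)|>(\gamma+\eta)/2$.
\end{quote}
The second lemma says that $E^*$ detects wrong predictions.

\begin{lemma}\label{amplify}
Let $\alpha:=1/\left(k(\gamma-\eta)^2\right)$. For every state $\sigma$ and
measurement $E$,
\begin{enumerate}
\item[(i)] if $\err_\sigma(E)\leq\eta$ then
$\Tr(E^*\sigma^{\otimes k})\leq\alpha$, and
\item[(ii)] if $\err_\sigma(E)>\gamma$ then
$\Tr(E^*\sigma^{\otimes k})\geq1-\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (\ref{bound}), and set
\[
k:=\left\lceil\frac{6}{\gamma^2\varepsilon}\right\rceil,\qquad
p:=nk+\left\lceil\log\frac1\delta\right\rceil,\qquad
M:=\EX_{E\sim\mathcal{D}}[E^*],\qquad
\widehat{M}:=\frac1m\sum_{i=1}^mE_i^*.
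\]
Since $\gamma-\eta\geq6\gamma/7$, we have $\alpha\leq\varepsilon/4$. Since
$nk+1\leq8n/(\gamma^2\varepsilon)$, we have $m\geq24p/\varepsilon^2$.

The matrices $X_i:=E_i^*-M$ are independent, have mean zero, and lie between $-I$
and $I$. So Lemma \ref{sample} gives
\[
\|\widehat{M}-M\|\leq\varepsilon/2,
\]
except with probability at most $2^{nk}(e/6)^p\leq2^{nk-p}\leq\delta$. This event
makes no reference to a hypothesis. Suppose it occurs, and let $\sigma$ be any
state with $\err_\sigma(E_i)\leq\eta$ for all $i$. Then
\[
\Pr_{E\sim\mathcal{D}}[\err_\sigma(E)>\gamma]
\;\leq\;\Tr(M\sigma^{\otimes k})+\alpha
\;\leq\;\Tr(\widehat{M}\sigma^{\otimes k})+\frac\varepsilon2+\alpha
\;\leq\;\frac\varepsilon2+2\alpha
\;\leq\;\varepsilon,
\]
where the first inequality follows from part (ii) of Lemma \ref{amplify} and the
third from part (i). Hence the training set is good.
\end{proof}

\section{Open Problems}

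We leave two questions unanswered. First, for $\eta\leq\gamma/2$, Theorem
\ref{sharp} exceeds the lower bound of \cite{aar} by at most a factor
$O(\log\frac2\varepsilon)$. Lower bounds for voting classifiers \cite{gklmn}
suggest that this factor is the price of allowing every consistent hypothesis,
but we have not proved it. Second, the proof of Theorem \ref{main} uses nothing
about $\err_\sigma$ except that it can be tested on a few copies of $\sigma$. For
measurements with many outcomes, does the best such test lead to the right
dependence on the number of outcomes?

\section{Appendix: Proofs}

\subsection{The Two Lemmas}\label{LEMMAS}

\begin{proof}[Proof of Lemma \ref{sample}]
Let $S:=\sum_iX_i$. Since $S$ is Hermitian,
\[
\EX\left[\|S\|^{2p}\right]\leq\EX\left[\Tr(S^{2p})\right]
=\sum_{w\in\{1,\ldots,m\}^{2p}}\EX\left[\Tr(X_{w_1}\cdots X_{w_{2p}})\right].
\]
Each term has absolute value at most $d$, because the product has norm at most
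$1$. If some letter $i$ occurs exactly once in the word $w$, then the term is
zero, as we see by averaging over $X_i$ first. Every other word has at most $p$
distinct letters, so it is a word over some $p$-element subset of
$\{1,\ldots,m\}$. The number of such words is at most
\[
\binom{m}{p}p^{2p}\leq\left(\frac{em}{p}\right)^pp^{2p}=(emp)^p.
\]
By Markov's inequality, $\Pr[\|S\|>tm]\leq d(emp)^p/(tm)^{2p}$, which is the
claimed bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{amplify}]
On the state $\sigma^{\otimes k}$, the fraction $f$ is an average of $k$
independent bits of mean $\Tr(E\sigma)$, so its variance is at most $1/(4k)$. By
the triangle inequality, accepting in case (i) and rejecting in case (ii) each
require
\[
|f-\Tr(E\sigma)|>\frac{\gamma-\eta}{2}.
\]
By Chebyshev's inequality, this has probability at most
$1/\left(k(\gamma-\eta)^2\right)$.
\end{proof}

This finishes the proof of Theorem \ref{main}. What follows is needed only for
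Theorems \ref{sharp} and \ref{once}.

\subsection{The Two Variations}

For Theorem \ref{sharp} we refine Lemma \ref{sample}.

\begin{lemma}\label{variance}
In Lemma \ref{sample}, suppose also that $\|\EX[X_i^2]\|\leq v$ for all $i$, and
that $p\leq mv$. Then
\[
\Pr\left[\left\|\frac1m\sum_{i=1}^mX_i\right\|>t\right]
\leq d\left(\frac{epv}{t^2m}\right)^p.
\]
\end{lemma}

\begin{proof}
Let $w$ be a word with exactly $r$ distinct letters, each occurring at least
twice, and write $X_w:=X_{w_1}\cdots X_{w_{2p}}$. We claim that
$|\EX[\Tr X_w]|\leq dv^r$.

Consider the Hilbert space of square-integrable $\mathbb{C}^d$-valued functions
of $(X_1,\ldots,X_m)$, with inner product $\langle g,h\rangle=\EX[g^\dagger h]$.
Multiplication by $X_i$ is a self-adjoint operator of norm at most $1$ on this
space. Let $P_i$ be the orthogonal projection that averages over the $i$th
variable. It fixes constant functions, and by independence it commutes with $X_j$
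and $P_j$ for $j\neq i$. Moreover $P_iX_i^2P_i=\EX[X_i^2]P_i$, so
\[
\|P_iX_i\|=\|X_iP_i\|\leq\sqrt v.
\]
View a unit vector $u\in\mathbb{C}^d$ as a constant function, so that
$\EX[u^\dagger X_wu]=\langle u,X_wu\rangle$. For each letter $i$ of $w$, insert
$P_i$ at both ends of $X_w$, and slide the two copies inward until they meet the
first and last occurrences of $X_i$. This does not change the inner product. The
two occurrences are distinct, so the product now has $2r$ factors of norm at most
$\sqrt v$, and its other factors have norm at most $1$. Hence
$|\langle u,X_wu\rangle|\leq v^r$. Summing over an orthonormal basis of
$\mathbb{C}^d$ proves the claim.

For $r\leq p$, at most $\binom mrp^{2p}$ words have exactly $r$ distinct letters.
Using $mv/p\geq1$, we get
\[
\EX\left[\Tr(S^{2p})\right]\leq d\,p^{2p}\sum_{r=1}^p\frac{(mv)^r}{r!}
\leq d\,p^{2p}\left(\frac{mv}{p}\right)^p\sum_{r=1}^p\frac{p^r}{r!}
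\leq d\,(empv)^p.
\]
Now apply Markov's inequality as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Hoeffding's inequality \cite{hoeffding} says that an average of $k$ independent
bits differs from its mean by more than $s$ with probability at most
$2e^{-2ks^2}$. Using it in place of Chebyshev's inequality, we find that Lemma
\ref{amplify} holds with $\alpha:=\varepsilon/4$ for
\[
k:=\left\lceil\frac{2\ln(8/\varepsilon)}{(\gamma-\eta)^2}\right\rceil.
\]
With this $k$, define $p$, $M$, and $\widehat{M}$ as in Section \ref{LQS}, and put
$v:=\varepsilon/4$. If $K$ is large enough then $m\geq24p/v$.

Let $N:=\sqrt v\,(M+vI)^{-1/2}$ and $Y_i:=NE_i^*N$. Then
$0\preceq Y_i\preceq I$ and $\EX[Y_i]=NMN\preceq vI$. So the centered matrices
$X_i:=Y_i-\EX[Y_i]$ satisfy $\|X_i\|\leq1$ and
\[
0\preceq\EX[X_i^2]\preceq\EX[Y_i^2]\preceq\EX[Y_i]\preceq vI.
\]
Lemma \ref{variance} with $t=v/2$ gives $\|N(\widehat{M}-M)N\|\leq v/2$, except
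with probability at most $2^{nk}(e/6)^p\leq\delta$. When this bound holds,
\[
M-\widehat{M}\preceq\frac v2N^{-2}=\frac12(M+vI),
\qquad\text{that is,}\qquad M\preceq2\widehat{M}+vI.
\]
Every $\sigma$ with $\err_\sigma(E_i)\leq\eta$ for all $i$ then satisfies
\[
\Pr_{E\sim\mathcal{D}}[\err_\sigma(E)>\gamma]
\leq\Tr(M\sigma^{\otimes k})+\alpha
\leq2\Tr(\widehat{M}\sigma^{\otimes k})+v+\alpha
\leq3\alpha+v=\varepsilon,
\]
so the training set is good.
\end{proof}

\begin{proof}[Proof of Theorem \ref{once}]
Let $L_i:=(E_i-b_iI)^{\otimes2}$. This is either $E_i^{\otimes2}$ or
$(I-E_i)^{\otimes2}$, so $0\preceq L_i\preceq I$. Also
$\Tr(L_i\tau^{\otimes2})=(\Tr(E_i\tau)-b_i)^2$ for every state $\tau$. Put
$L:=\EX[L_i]$ and $\widehat{L}:=\frac1m\sum_iL_i$. Since $b_i$ has mean
$\Tr(E_i\rho)$ given $E_i$, every state $\tau$ satisfies
\[
\Tr(L\tau^{\otimes2})-\Tr(L\rho^{\otimes2})
=\EX_{E\sim\mathcal{D}}\left[\err_\tau(E)^2\right].
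\]
Apply Lemma \ref{sample} to $X_i:=L_i-L$, with $d=4^n$,
$t=\gamma^2\varepsilon/2$, and $p=2n+\lceil\log\frac1\delta\rceil$. Except with
probability at most $4^n(e/6)^p\leq\delta$, we get $\|\widehat{L}-L\|\leq t$. The
minimizer $\sigma$ satisfies
$\Tr(\widehat{L}\sigma^{\otimes2})\leq\Tr(\widehat{L}\rho^{\otimes2})$, and
therefore
\[
\EX_{E\sim\mathcal{D}}\left[\err_\sigma(E)^2\right]\leq2t=\gamma^2\varepsilon.
\]
Markov's inequality now gives
$\Pr_{E\sim\mathcal{D}}[\err_\sigma(E)>\gamma]\leq\varepsilon$.
\end{proof}

\end{document}
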